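\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FAC}{\mathrm{FAC}^0_{\R}}
\newcommand{\cFAC}{\overline{\mathrm{FAC}}{}^0_{\R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Graph Neural Networks and Arithmetic Circuits\\ on the Same Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known correspondence between graph neural networks (GNNs) and constant-depth arithmetic circuits simulates a circuit only on a graph built for that purpose. We prove a correspondence in which both models receive the same arbitrary real-labeled graph. In the presence of sign gates, a function is computable by a GNN of bounded depth and polynomial size if and only if it is computable by circuits of bounded depth and polynomial size and is invariant under a bounded number of rounds of color refinement. Summation is the only aggregation needed. For all common continuous activation functions, the same characterization holds for approximation, with a size that is independent of the accuracy. We also show that it fails for feature vectors of constant dimension, and that exact computation with smooth activations can require dimension $2^{\Omega(\sqrt n)}$.
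\end{abstract}

\section{Introduction}

Two limitations are known to restrict what a trained graph neural network (GNN) can compute. The first is combinatorial. A network with $r$ layers cannot separate vertices that have the same color after $r$ rounds of color refinement \citep{morris,xu}. The second is computational. A network of bounded depth and polynomial size is itself a shallow circuit. For Boolean queries and polynomial weights, this gives the $\mathrm{TC}^0$ bound of \citet{grohe}.

For real-valued functions, \citet{barlag24} introduced \emph{circuit graph neural networks} (C-GNNs), in which every vertex applies a constant-depth arithmetic circuit to its own feature vector and those of its neighbors. Their main result is a mutual simulation between C-GNNs and $\FAC[\A]$. This is the class of functions computed by arithmetic circuits of constant depth and polynomial size that have gates for the activation functions in $\A$.

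\textbf{Our motivation.}
The two directions of that result concern different inputs. The circuit simulates the C-GNN on every labeled graph. The C-GNN simulates the circuit when its input is the wiring diagram of the circuit, with numbered gates. This leaves open which functions of a \emph{given} graph a GNN can compute. For instance, the number of triangles at a vertex is in $\FAC$, but the combinatorial limitation rules it out. We ask whether the two limitations above are the only ones.

\textbf{Main Results.}
We show that they are, provided the dimension of the feature vectors may grow polynomially with the order $n$ of the graph. For a function $f$ from labeled graphs to labeled graphs, we prove
\begin{equation}\label{eq:main}
\begin{gathered}
f\text{ is computable by a GNN of bounded depth and polynomial size}\\
\Longleftrightarrow\quad f\in\FAC[\A]\text{ and $f$ is invariant under boundedly many rounds of color refinement.}
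\end{gathered}
\end{equation}
The precise statements are as follows.
\begin{itemize}[noitemsep,topsep=2pt,label=--]
\item If $\A$ contains the sign function, then \eqref{eq:main} holds for exact computation on all real inputs. Here $r$ rounds correspond to exactly $r$ C-GNN layers. With $2r$ layers, summation suffices as the only aggregation (Theorem~\ref{thm:local}).
\item With global readout, the analogous equivalence holds already for aggregate-combine networks that use summation (Theorem~\ref{thm:readout}).
\item For ReLU, the logistic function, $\tanh$ and the other common continuous activations, \eqref{eq:main} holds for approximation. The size depends neither on the accuracy nor on the range of the labels. For the smooth ones among these activations, the circuits at the vertices can be ordinary multilayer perceptrons (Theorem~\ref{thm:limit}).
\item The qualifications in \eqref{eq:main} are needed. It is false for feature vectors of dimension $o(n)$. It is false for exact computation with any smooth activations. Without activation gates it is false even for approximation (Theorem~\ref{thm:lower}).
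\end{itemize}

\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation and collects some circuit constructions. Subsection~\ref{sec:model} defines the networks, and Subsections~\ref{sec:forward} and~\ref{sec:backward} contain the two simulations. Continuous activations are treated in Subsection~\ref{sec:cont} and lower bounds in Subsection~\ref{sec:lower}. Section~\ref{sec:concl} states what remains open. Results marked with $\dagger$ are proved in full in the appendix.

\textbf{Related Work.}
\citet{barlag26} extend the correspondence of \citet{barlag24} to recurrent networks and circuits, where sign gates also appear. That equivalence again holds modulo an encoding of the input. \citet{grohe} characterizes the Boolean queries computed by bounded-depth GNN families of polynomial weight by a guarded counting logic. He obtains all of $\mathrm{TC}^0$ by adding random initialization and global readout. Our networks are deterministic and have real inputs and outputs. Results on distinguishing power, such as \citet{bravo}, need only one-dimensional features, but they do not bound the cost of computing a prescribed function.

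The closest result is due to \citet{rg}. They show that \emph{recurrent} GNNs that know the order of the graph compute all computable color-refinement-invariant functions of graphs labeled with bit strings, with polynomial overhead in time. We use their strategy, which builds on \citet{otto}: reconstruct an equivalent graph and evaluate the function on it. In our setting this has to be done in constant depth, with real labels, and finally by continuous operations. Our reconstruction with readout uses balanced realizations, an idea from the study of joint degree matrices \citep{agm,czabarka}. The realizability of prescribed local views is studied by \citet{bc}. Encoding multisets by power sums, and by power sums of projections, is familiar from \citet{zaheer} and \citet{wang}.

Our passage to continuous activations averages over widely separated scales. Such scales are used by \citet{gv} to approximate definable sets, and \citet{dym} use weighted averages to repair discontinuous canonical forms.

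The lower bounds are communication arguments, as are those of \citet{loukas}. They adapt the use of the Borsuk--Ulam theorem by \citet{wagstaff} and the rank method of \citet{abelson}. An exponential width bound for analytic networks with a single sum-pooling step is due to \citet{zweig}. Our bound allows any number of rounds and any smooth symmetric aggregation. Messages that depend on the receiver are studied by \citet{gr}. We show that they are needed by a Ramsey argument in the style of \citet{naor}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and use $\ms{\cdot}$ for multisets. Errors are measured in the maximum norm. An integer $k\geq1$ is fixed throughout.

\begin{definition}
A \emph{labeled graph} $G$ of order $n$ is a simple undirected graph on $V=[n]$ with a label $x_v\in\R^k$ for each vertex $v$. The neighborhood of $v$ is $N(v)$. A \emph{graph function} $f$ assigns a new label $f(G,v)\in\R^k$ to every vertex $v$ of every labeled graph $G$.
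\end{definition}

\begin{definition}
The \emph{colors} of a vertex are
\[
c_0(G,v)=x_v,\qquad c_{t+1}(G,v)=\bigl(c_t(G,v),\ms{c_t(G,u)\mid u\in N(v)}\bigr).
\]
We put $c_t(G)=\ms{c_t(G,v)\mid v\in V}$. A graph function $f$ is \emph{$r$-invariant} if $c_r(G,v)=c_r(G',v')$ implies $f(G,v)=f(G',v')$. It is \emph{weakly $r$-invariant} if this implication holds whenever $c_r(G)=c_r(G')$.
\end{definition}

\begin{definition}
Let $\A$ be a set of functions $\R\to\R$. An \emph{$\A$-circuit} is an arithmetic circuit with real constants, addition and multiplication gates of unbounded fan-in, and unary gates for the functions in $\A$. Its \emph{size} is its number of gates, and its \emph{depth} is the length of a longest path.

A graph function $f$ is in $\FAC[\A]$ if there are $\A$-circuits $C_n$ of bounded depth and polynomial size that map the adjacency matrix and the labels of each graph $G$ of order $n$ to $(f(G,v))_{v\in V}$. We write $\FAC$ for $\FAC[\emptyset]$.
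\end{definition}

We call circuits of bounded depth and polynomial size \emph{small}. We let $\sign(y)=1$ for $y>0$ and $\sign(y)=0$ otherwise.

\begin{remark}\label{rem:tools}
The following constructions will be used freely. For $y\in\{0,\dots,q\}$, the test $y=j$ is given by a Lagrange polynomial. Hence small circuits can select an entry of a list by its index. They can also evaluate any table indexed by a constant number of polynomially bounded integers. With sign gates, small circuits can compare reals, and thus compare vectors lexicographically. They can then sort a list of vectors: the position of an entry is one plus the number of smaller entries plus the number of equal entries preceding it.
\end{remark}

For reals $y_1,\dots,y_d$, let $p_j=\sum_i y_i^j$, so that $p_0=d$. Let $e_i$ be their $i$th elementary symmetric polynomial, with $e_0=1$ and $e_i=0$ for $i>d$. The next lemma is standard; cf.\ \citet{sw}.

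\begin{lemma}\label{lem:newton}
Let $d,i\leq n$. Then $e_i$ is a linear combination, with rational coefficients depending only on $i$ and $n$, of the numbers
\[
\Bigl(\sum_{j=1}^n(-1)^{j-1}t^jp_j/j\Bigr)^{l},\qquad t\in\{0,\dots,n^2\},\quad l\in\{0,\dots,n\}.
\]
\end{lemma}
\begin{proof}
Expanding $\exp\log\prod_s(1+y_st)$ as a power series in $t$ gives
\[
\prod_s(1+y_st)\equiv\sum_{l=0}^n\frac1{l!}\Bigl(\sum_{j=1}^n(-1)^{j-1}t^jp_j/j\Bigr)^l\pmod{t^{n+1}}.
\]
The right side has degree at most $n^2$ in $t$. Its coefficient of $t^i$ is obtained by interpolation.
\end{proof}

\begin{lemma}\label{lem:rank}
A small $\{\sign\}$-circuit computes $|\{i\mid y_i<y\}|$ from $y$ and the power sums $p_0,\dots,p_n$ of any $d\leq n$ reals $y_1,\dots,y_d$.
\end{lemma}
\begin{proof}
The binomial theorem gives the power sums of the numbers $y-y_i$. Lemma~\ref{lem:newton} then gives the coefficients $a_0,\dots,a_n$ of $t^{n-d}\prod_i(t-(y-y_i))$. This polynomial has only real roots, so Descartes' rule of signs is exact for it. The number of its positive roots, with multiplicity, is thus the number of pairs $i<j$ with $a_ia_j<0$ and $a_{i+1}=\dots=a_{j-1}=0$. All pairs can be tested in parallel.
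\end{proof}

\section{Graph Neural Networks and Invariant Circuits}

\subsection{Model of Computation}\label{sec:model}

A circuit with several vector arguments is \emph{tail-symmetric} if its output does not change when the arguments other than the first are permuted.

\begin{definition}
A \emph{network over $\A$} of order $n$ and \emph{width} $w\geq k$ is a sequence of layers. It operates on labeled graphs of order at most $n$. Each vertex $v$ holds a feature vector $h_v\in\R^w$, initially $(x_v,0,\dots,0)$. A layer has \emph{scope} $S(v)=N(v)$, or $S(v)=V$ if it is a \emph{readout layer}, and it is of one of two types.
\begin{itemize}[noitemsep,topsep=2pt]
\item A \emph{circuit layer} consists of tail-symmetric $\A$-circuits $F_0,\dots,F_n$. It replaces $h_v$ by
\[
F_{|S(v)|}\bigl(h_v,\ms{h_u\mid u\in S(v)}\bigr).
\]
\item A \emph{sum layer} consists of $\A$-circuits $M,U\colon\R^{2w}\to\R^w$. It replaces $h_v$ by
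\[
U\Bigl(h_v,\sum_{u\in S(v)}M(h_v,h_u)\Bigr).
\]
It is \emph{plain} if $M$ reads only $h_u$.
\end{itemize}
The output at $v$ consists of the first $k$ coordinates of the final feature vector. The \emph{size} of a network is the total size of its circuits, and its \emph{depth} is their maximal depth. Readout layers occur only in networks that are said to be \emph{with readout}.
\end{definition}

\begin{definition}
A \emph{wide C-GNN} is a sequence $(\NN_n)$ of networks, with $\NN_n$ of order $n$, that has a bounded number of layers, bounded depth and polynomial size. It is a \emph{(plain) sum-GNN} if all its layers are (plain) sum layers. It \emph{computes} $f$ if each $\NN_n$ outputs $f(G,v)$ at every vertex $v$ of every labeled graph $G$ of order at most $n$.
\end{definition}

\begin{remark}
The width of a network is at most its size. Every C-GNN of \citet{barlag24} with small circuits gives a wide C-GNN of width $k$. Sum layers are the message passing layers of \citet{gilmer}, and they can be written as circuit layers at polynomial cost. In a plain layer, $M$ can be moved into the preceding update, with one extra layer at the start. So plain sum-GNNs have the aggregate-combine(-readout) architecture of \citet{barcelo}.
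\end{remark}

\begin{definition}\label{def:limit}
A circuit or network is \emph{$(R,\varepsilon)$-close} to $f$ if its error is at most $\varepsilon$ on all graphs on which it operates whose labels lie in $[-R,R]^k$.

We write $f\in\cFAC[\A]$ if there are a constant $d$ and a polynomial $s$ such that, for all $n$ and all $R,\varepsilon>0$, some $\A$-circuit for order $n$ of depth at most $d$ and size at most $s(n)$ is $(R,\varepsilon)$-close to $f$. \emph{Limits} of wide C-GNNs and of sum-GNNs are defined in the same way, with a constant bound on the number of layers as well.
\end{definition}

The size bound in this definition does not depend on $R$ or $\varepsilon$. Thus universal approximation theorems do not show that a function is a limit.

\subsection{Simulating networks with arithmetic circuits}\label{sec:forward}

This direction combines the simulation of \citet{barlag24} with the invariance argument of \citet{morris} and \citet{xu}.

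\begin{theorem}\label{thm:forward}
Let $\A$ be arbitrary. If $f$ is computed by a wide C-GNN over $\A$ with at most $r$ layers, then $f\in\FAC[\A]$ and $f$ is $r$-invariant. If $f$ is a limit of such GNNs, then $f\in\cFAC[\A]$ and $f$ is $r$-invariant. With readout, both statements hold with weak $r$-invariance.
\end{theorem}
\begin{proof}
Prefix sums in row $v$ of the adjacency matrix number the neighbors of $v$. So a small circuit can list their features, evaluate all of $F_0,\dots,F_n$ on initial segments of the list, and select the result that belongs to the degree of $v$. For a readout layer, it lists all features. Composing these circuits simulates the network.

By induction on $t\leq r$, if $c_t(G,v)=c_t(G',v')$, then $v$ and $v'$ have the same feature vector after $t$ layers. The induction step uses tail-symmetry and a bijection $S(v)\to S(v')$ that preserves $c_{t-1}$. For a readout layer, such a bijection exists if $c_r(G)=c_r(G')$. Equality of the outputs at $(G,v)$ and $(G',v')$ is preserved as $\varepsilon\to0$.
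\end{proof}

\subsection{Simulating arithmetic circuits with networks}\label{sec:backward}

We first show that summation can recover a multiset of real vectors exactly. Power sums determine the multiset, but decoding them would require the roots of a polynomial, which our circuits cannot extract. We avoid this by a second round, in which each sender determines its own rank.

\begin{lemma}\label{lem:list}
Suppose that each vertex $u$ holds a vector $y_u\in\R^q$. Two sum layers over $\{\sign\}$ with scope $S$, of bounded depth and size polynomial in $n$ and $q$, provide each vertex $v$ with $|S(v)|$ and the sorted list of the $y_u$, $u\in S(v)$, padded with zeros to length $n$. If $S(v)=V$, both layers are plain.
\end{lemma}
\begin{proof}
For $s\in[qn^2]$, let $\lambda_s(y)=\sum_{i=1}^q s^{i-1}y_i$. Two distinct vectors have the same image under $\lambda_s$ for at most $q-1$ values of $s$. Hence, for each $v$, some $\lambda_s$ separates all the distinct vectors among the $y_u$, $u\in S(v)$.

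In the first layer, $v$ obtains $\sum_{u\in S(v)}\lambda_s(y_u)^j$ for all $s$ and all $0\leq j\leq n$. In the second layer, the message circuit uses these sums and Lemma~\ref{lem:rank} to compute
\[
\rho_s(u)=|\{u'\in S(v)\mid\lambda_s(y_{u'})<\lambda_s(y_u)\}|.
\]
The message has a slot for each pair $(s,\rho)$ with $0\leq\rho<n$. It contains $(1,y_u)$ in the slots $(s,\rho_s(u))$ and zeros elsewhere.

After summation, the number of nonempty slots for $s$ is the number of distinct values $\lambda_s(y_u)$. The update selects the least $s$ that maximizes this number. This $\lambda_s$ is separating. So each of its nonempty slots contains $(\mu,\mu y)$, where $y$ is a vector that occurs exactly $\mu$ times. A table for $1/\mu$ yields $y$. The update writes the vector from slot $(s,\rho)$ into the positions $\rho+1,\dots,\rho+\mu$ and sorts the resulting list.

If $S(v)=V$, the power sums are the same at all vertices, so the sender already holds them.
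\end{proof}

\begin{theorem}[$\dagger$]\label{thm:local}
Let $\sign\in\A$ and $r\geq1$. A graph function $f$ is computed by a wide C-GNN over $\A$ with $r$ layers if and only if $f\in\FAC[\A]$ and $f$ is $r$-invariant. In this case, $f$ is also computed by a sum-GNN over $\A$ with $2r$ layers.
\end{theorem}
\begin{proof}[Proof idea]
Each vertex $v$ builds the tree of non-backtracking walks of length at most $r$ that start at $v$. Sorting gives canonical codes for these trees, which lets a vertex discard the branch that leads back to itself without using identifiers. The root of the tree has the same color as $v$, so the given circuit can be applied to the tree.
\end{proof}

With readout, the function may depend on how often each color occurs in $G$, and a tree no longer suffices. We need a simple graph with exactly the same color multiplicities.

\begin{lemma}[$\dagger$]\label{lem:reconstruct}
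For all $n,r\geq1$, there is a network over $\{\sign\}$ with readout, consisting of $3r+4$ plain sum layers, with the following property. On every labeled graph $G$ of order $n$, each vertex $v$ obtains the adjacency matrix and the labels of a graph $G^*$ of order $n$, and a vertex $v^*$, such that
\[
c_r(G^*)=c_r(G)\qquad\text{and}\qquad c_r(G^*,v^*)=c_r(G,v).
\]
Each layer has depth $O(1)$ and size $n^{O(1)}$, with constants independent of $r$.
\end{lemma}
\begin{proof}[Proof idea]
The network orders the color classes and counts the edges between any two of them. It then spreads these edges as evenly as possible over the vertices of each class. The resulting graph between two classes is described by a constant number of integers, so it can be read from a table.
\end{proof}

\begin{theorem}\label{thm:readout}
Let $\sign\in\A$. For a graph function $f$, the following are equivalent.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
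\item $f\in\FAC[\A]$, and $f$ is weakly $r$-invariant for some $r$.
\item $f$ is computed by a wide C-GNN over $\A$ with readout.
\item $f$ is computed by a plain sum-GNN over $\A$ with readout.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:forward}. Assume (i), with $r\geq1$ and circuits $(C_m)$. For graphs of order $m$, we use the network of Lemma~\ref{lem:reconstruct}. Its last update additionally applies $C_m$ to $G^*$ and selects the output at $v^*$. This output is $f(G^*,v^*)=f(G,v)$. The network $\NN_n$ runs these networks for all $m\leq n$ in disjoint coordinates. It counts the vertices in one of the readout layers and selects the corresponding result.
\end{proof}

\subsection{Continuous activation functions}\label{sec:cont}

\begin{definition}
A set $\A$ of continuous functions is \emph{rectifying} if $\relu(y)=\max(0,y)$ is a locally uniform limit of functions computed by $\A$-circuits of bounded size.
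\end{definition}

\begin{remark}
Each of the common continuous activations $\sigma$ forms a rectifying set. Suppose first that $\sigma$ has distinct finite limits at $-\infty$ and $+\infty$, as the logistic function and $\tanh$ do. Normalize these limits to $0$ and $1$. Then $y\,\sigma(cy)\to\relu(y)$ locally uniformly as $c\to\infty$. Suppose next that $\sigma(y)/y$ has distinct finite limits $a_\pm$ at $\pm\infty$, as for ReLU, leaky ReLU, ELU, softplus, GELU and SiLU. Then $(\sigma(cy)/c-a_-y)/(a_+-a_-)\to\relu(y)$ locally uniformly.
\end{remark}

It is not enough to replace each sign gate by a steep continuous function. On inputs with nearly equal labels, a comparison may return a fractional value, and the reconstructed graph is then meaningless. The next lemma gives an approximation that is valid on these inputs too. We call $f$ \emph{continuous} if it is continuous in the labels for each underlying graph.

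\begin{lemma}[$\dagger$]\label{lem:soft}
Let $f$ and the functions in $\A$ be continuous. Let $\NN$ be a network over $\A\cup\{\sign\}$, possibly with readout, that has order $n$, size $s$ and depth $d$, consists of $L$ sum layers, and is $(R,\varepsilon)$-close to $f$. Then some network over $\A\cup\{\relu\}$ of order $n$, with $L$ sum layers, depth $O(d)$ and size $(ns)^{O(Ld)}$, is $(R,2\varepsilon)$-close to $f$. The scopes of the layers are unchanged, and plain layers stay plain.
\end{lemma}
\begin{proof}[Proof idea]
We run polynomially many copies of $\NN$, whose sign gates are replaced by ramps at widely separated scales. Each copy monitors whether any argument falls on its ramp. If none does, the copy follows the exact computation on a nearby input, and its output is accurate. At least one copy stays clear of its ramp, and we take a convex combination of accurate outputs.
\end{proof}

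\begin{theorem}\label{thm:limit}
Let $\A$ be rectifying. For a graph function $f$, the following are equivalent.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item $f\in\cFAC[\A]$, and $f$ is $r$-invariant for some $r$.
\item $f$ is a limit of wide C-GNNs over $\A$.
\item $f$ is a limit of sum-GNNs over $\A$.
\end{enumerate}
If $\A=\{\sigma\}$ with $\sigma\in C^\infty(\R)$, they are also equivalent to the following.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*),start=4]
\item $f$ is a limit of sum-GNNs in which all $M$ and $U$ are multilayer perceptrons with activation $\sigma$ and affine output layer.
\end{enumerate}
The same holds for networks with readout, with weak invariance in (i) and plain layers in (iii) and (iv).
\end{theorem}
\begin{proof}
We have (iv)$\Rightarrow$(iii)$\Rightarrow$(ii) by definition and (ii)$\Rightarrow$(i) by Theorem~\ref{thm:forward}.

We use the following substitution principle. If some gates of a fixed network with continuous gates are replaced by locally uniform approximations, then the outputs converge uniformly for labels in $[-R,R]^k$. This follows by induction along the computation, since there are finitely many underlying graphs and all intermediate values range over compact sets.

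Assume (i). Then $f$ is continuous. Fix $n$, $R$ and $\varepsilon$. We carry out the construction of Theorem~\ref{thm:local} with sum layers, or that of Theorem~\ref{thm:readout}, using circuits that are $(R,\varepsilon)$-close to $f$. Every label of the reconstructed graph is a label of $G$. So the resulting network over $\A\cup\{\sign\}$ is $(R,\varepsilon)$-close to $f$. We apply Lemma~\ref{lem:soft} and then replace the ReLU gates by $\A$-circuits of bounded size. By the substitution principle, the total error can be kept below $3\varepsilon$. The number of layers and the depth are bounded, and the size is polynomial in $n$, independently of $R$ and $\varepsilon$. This proves (iii).

Finally, assume (iii) and let $\A=\{\sigma\}$ with $\sigma$ smooth. A product of $m$ numbers is their $m$th elementary symmetric polynomial. By Lemma~\ref{lem:newton}, it is computed by affine maps and two layers of polynomially many power gates $y\mapsto y^j$, $1\leq j\leq m$. The function $\sigma$ is not a polynomial, since ReLU is not a limit of polynomials of bounded degree. So for each $j$ there is an $a$ with $\sigma^{(j)}(a)\neq0$. As in \citet{leshno}, we have
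\[
y^j=\lim_{\tau\to0}\frac{1}{\tau^j\sigma^{(j)}(a)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(a+i\tau y)
\]
locally uniformly. After this substitution, only affine maps and $\sigma$-gates remain. The case $j=1$ also passes a value through a hidden layer, so the gates can be arranged in layers. The depth grows by a constant factor and the size polynomially, which proves (iv).
\end{proof}

\subsection{Limits of the correspondence}\label{sec:lower}

In this subsection $k=1$, and networks have no readout. We put $p_j(u)=\sum_{z\in N(u)}x_z^j$ and $K_d(u,u')=\sum_{j=1}^dp_j(u)p_j(u')$. With $d=|N(v)|-1$ and $0^0=1$, we define
\[
f_1(G,v)=\max_{u\in N(v)}x_u,\qquad
f_2(G,v)=\sum_{u\in N(v)}K_d(v,u),\qquad
f_3(G,v)=\sum_{u,v'\in N(v)}\ \sum_{u'\in N(v')}K_d(u,u')^d.
\]
At isolated vertices all three values are $0$. The function $f_r$ is $r$-invariant. By Remark~\ref{rem:tools}, we have $f_1\in\FAC[\{\sign\}]$ and $f_2,f_3\in\FAC$.

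\begin{theorem}[$\dagger$]\label{thm:lower}
Let $m\geq2$, and let $\NN$ be a network over $\A$ with $L$ layers and width $w$, of any size and depth.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*)]
\item Suppose that every function in $\A\setminus\{\sign\}$ is continuous and that $\NN$ computes $f_2$ on graphs of order $2m+2$. Then $Lw\geq m$. If $\sign\notin\A$, it suffices that $\NN$ is $(1,\varepsilon_m)$-close to $f_2$ on these graphs, where $\varepsilon_m>0$ depends only on $m$.
\item Suppose that $\A\subseteq C^\infty(\R)$ and that $\NN$ computes $f_3$ on graphs of order $2(m^2+m+1)$. Then $4Lw\geq\binom{2m-1}{m}\geq2^{m-1}$. Moreover, $f_3$ is not a limit of wide C-GNNs over $\emptyset$.
\item If $\A=\{\sign\}$ and all layers are plain sum layers, then $\NN$ does not compute $f_1$ on graphs of order $4L+1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
For (a) and (b) we use trees whose two halves communicate through a single edge. In (a), too few transmitted reals force two different inputs to produce the same transcript. In (b), every transmitted real is a smooth symmetric function of the subtrees of its sender, and this bounds the rank of a matrix of Taylor coefficients. In (c), Ramsey's theorem gives a path on which the sign gates cannot tell left from right.
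\end{proof}

By (a), the characterization is false for C-GNNs of fixed dimension, so wide features are necessary. By (b), Theorem~\ref{thm:limit} has no exact version for the logistic function or $\tanh$, and its hypothesis on $\A$ cannot be dropped. By (c), the sum layers in Theorem~\ref{thm:local} cannot in general be plain.

\section{Conclusion}\label{sec:concl}

At polynomial size, the functions computed by bounded-depth GNNs are determined by two conditions, one on circuit complexity and one on invariance. This holds exactly with sign gates, and in the limit with the usual continuous activations. In both cases, general aggregation circuits add nothing to summation.

Several questions remain. We have not settled exact computation with ReLU and without sign gates, since neither Theorem~\ref{thm:local} nor Theorem~\ref{thm:lower}(b) applies to it. The scales in Lemma~\ref{lem:soft} come from a compactness argument, so Theorem~\ref{thm:limit} is non-uniform and gives no bound on the weights. Finally, the width in Theorem~\ref{thm:local} is $n^{O(r)}$, whereas with readout its exponent does not depend on $r$. We do not know whether this dependence can be avoided without readout.

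\appendix
\section{Appendix}

The three parts of this appendix contain the deferred proofs of Sections~\ref{sec:backward}, \ref{sec:cont} and~\ref{sec:lower}.

\subsection{Proofs of Section~\ref{sec:backward}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
One direction is Theorem~\ref{thm:forward}. For the other, let $f$ be $r$-invariant and computed by small circuits $(C_m)$. Let $G$ have order at most $n$.

\emph{Trees.} Let $T_t(v)$ be the rooted tree of non-backtracking walks of length at most $t$ that start at $v$. Each walk carries the label of its endpoint. For a walk of length less than $r$, the endpoint map $\pi$ is a bijection from its neighbors in $T_r(v)$ to the neighbors of its endpoint in $G$. By induction on $t$, it follows that $c_t(T_r(v),W)=c_t(G,\pi(W))$ for every walk $W$ of length at most $r-t$. Hence
\begin{equation}\label{eq:tree}
f(G,v)=f(T_r(v),\text{root}).
\end{equation}

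A \emph{branch} of a rooted tree is the subtree at a child of the root. For an edge $uv$, let $B_t(u,v)$ be $T_t(u)$ without the walks whose first step goes to $v$. Then $B_0(u,v)=T_0(u)$, and for $t\geq1$ the following hold up to isomorphism.
\begin{enumerate}[noitemsep,topsep=2pt,label=(T\arabic*)]
\item The branches of $T_t(v)$ are the trees $B_{t-1}(u,v)$, $u\in N(v)$.
\item $B_t(u,v)$ arises from $T_t(u)$ by deleting any one branch isomorphic to $B_{t-1}(v,u)$.
\end{enumerate}

\emph{Codes.} Consider a labeled rooted tree of height at most $t$ with at most $n$ children per vertex. Its \emph{$t$-code} starts with a presence bit $1$ and the label of the root. If $t\geq1$, it continues with the $(t-1)$-codes of the branches, padded with zero blocks to $n$ blocks and sorted in decreasing lexicographic order. The code has length $O(n^t)$, and two trees have the same code if and only if they are isomorphic. A small $\{\sign\}$-circuit performs the deletion in (T2): it replaces the first matching block by zeros and sorts again.

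\emph{Layers.} After $t$ rounds, each vertex $v$ will hold the codes of $T_0(v),\dots,T_t(v)$. For $t=0$ these data are given by its label. In the next round, $v$ obtains the list of these data for its neighbors. For each entry of the list, belonging to a neighbor $u$, it computes $B_j(u,v)$ and $B_j(v,u)$ for $j=0,\dots,t$ by (T2). The results for padding entries are set to zero. By (T1), sorting now gives the code of $T_{t+1}(v)$.

Since $t<r$ is bounded, the circuit for one round is small. It treats all list entries alike and then sorts, so it is tail-symmetric. A round is therefore one circuit layer. By Lemma~\ref{lem:list}, it can also be carried out by two sum layers.

\emph{Evaluation.} An $r$-code has $n'=1+n+\dots+n^r$ positions for vertices. Each has a presence bit and a label, and the parent relation among the positions is fixed. Prefix sums of the presence bits number the occupied positions by $1,\dots,m$, with the root first. A small circuit thus obtains $m$ together with the adjacency matrix and the labels of $T_r(v)$, padded to order $n'$. It evaluates $C_1,\dots,C_{n'}$ on the leading parts of this encoding and selects the output of $C_m$ at vertex $1$. By \eqref{eq:tree}, this is $f(G,v)$. We append this circuit to the last layer.
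\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reconstruct}]
A \emph{$t$-class} is a maximal set of vertices of $G$ with the same color $c_t$.

\emph{Naming the classes.} The key of $v$ at stage $0$ is $x_v$. Let $\kappa_t(v)\in[n]$ be one plus the number of vertices whose key at stage $t$ is lexicographically smaller than that of $v$. The key of $v$ at stage $t+1$ is
\[
\bigl(\kappa_t(v),\ (|\{u\in N(v)\mid\kappa_t(u)=i\}|)_{i\in[n]}\bigr).
\]
By induction, $\kappa_t(u)=\kappa_t(v)$ if and only if $u$ and $v$ lie in the same $t$-class. By Lemma~\ref{lem:list}, two plain readout layers compute $\kappa_t$ from the keys. One plain neighborhood layer, which sums unit vectors, then computes the next keys. After $3(r+1)$ layers, each vertex has its key at stage $r+1$. It also retains the sorted list of all labels from stage $0$.

For the analysis, renumber the vertices so that $\kappa_r$ is nondecreasing. Since $\kappa_t(u)<\kappa_t(v)$ implies $\kappa_{t+1}(u)<\kappa_{t+1}(v)$, every $\kappa_t$ with $t\leq r$ is then nondecreasing. So all $t$-classes with $t\leq r$ are intervals, and the sorted list of labels is $x_1,\dots,x_n$. Moreover, $v^*=\kappa_r(v)$ is the first vertex of the $r$-class of $v$.

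For $r$-classes $P$ and $Q$, let $e(P,Q)$ be the number of adjacent pairs in $P\times Q$. Thus $e(P,P)$ counts each edge inside $P$ twice. One more plain readout layer makes all $|P|$ and $e(P,Q)$ known at every vertex. In it, $u$ sends a matrix whose row $\kappa_r(u)$ contains a $1$ followed by the neighbor counts of $u$, and whose other rows are zero. This makes $3r+4$ layers. It remains to compute $G^*$ from these data with a small circuit.

\emph{Choosing degrees.} Fix an $r$-class $P$. Form a sequence of tokens by taking, for the $r$-classes $Q$ in increasing order, $e(P,Q)$ tokens of type $Q$. Deal the whole sequence cyclically to the vertices of $P$. Let $d(u,Q)$ be the number of tokens of type $Q$ that $u\in P$ receives. These numbers have two properties.
\begin{enumerate}[noitemsep,topsep=2pt,label=(D\arabic*)]
\item The numbers $d(u,Q)$, $u\in P$, differ by at most one and sum to $e(P,Q)$. They are determined by $|P|$, $e(P,Q)$ and the offset $o(P,Q)=\sum_{Q'<Q}e(P,Q')$.
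\item For each $(r-1)$-class $B$ and each $u\in P$, we have $\sum_{Q\subseteq B}d(u,Q)=|N(u)\cap B|$.
\end{enumerate}
To see (D2), note that $b=|N(u)\cap B|$ is the same for all $u\in P$. Since $B$ is an interval, the tokens with types $Q\subseteq B$ are consecutive. There are $b|P|$ of them, so every vertex of $P$ receives exactly $b$.

\emph{Realizing the degrees.} Let $P\neq Q$. There is a simple bipartite graph between $P$ and $Q$ with $e(P,Q)$ edges, because $G$ contains one. Choose one that minimizes the sum of the squared degrees. Suppose that two vertices $u,u'$ on the same side had $\deg u\geq\deg u'+2$. Then some neighbor $z\neq u'$ of $u$ would not be adjacent to $u'$, and replacing the edge $uz$ by $u'z$ would decrease the sum. So the degrees on each side differ by at most one.

Such a degree sequence is determined, up to order, by its sum. By (D1), we can therefore permute each side so that $u\in P$ has degree $d(u,Q)$ and $u'\in Q$ has degree $d(u',P)$. The same argument, applied to simple graphs on $P$ with $e(P,P)/2$ edges, gives a simple graph on $P$ with degrees $d(u,P)$.

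The required degrees depend only on whether $P=Q$ and on the five integers
\[
|P|,\quad|Q|,\quad e(P,Q),\quad o(P,Q),\quad o(Q,P),
\]
all of which lie in $\{0,\dots,n^2\}$. We fix in advance one realization for each feasible choice of these parameters. Let $G^*$ be the union of the fixed realizations over all pairs $P\leq Q$, with labels $x_1,\dots,x_n$. It is a simple graph. Each entry of its adjacency matrix is read from a table indexed by the parameters and by the positions of the two vertices within their classes. These indices are obtained from the known data by sums, comparisons and selections. So a small circuit, independent of $r$, computes $G^*$.

\emph{Correctness.} By (D2), every vertex has as many neighbors in each $(r-1)$-class in $G^*$ as it has in $G$. The same then holds for every $t$-class with $t<r$, since it is a union of $(r-1)$-classes. Induction on $t$ now gives $c_t(G^*,u)=c_t(G,u)$ for all $u\in[n]$ and $t\leq r$. Both claims follow.
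\end{proof}

\subsection{Proofs of Section~\ref{sec:cont}}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Consider an underlying graph $G$ of order at most $n$ and a vertex $v$. We unroll the computation of the output at $v$ into a circuit $C_{G,v}$ whose input is the vector $x$ of all labels. It contains the last evaluation of $U$ at $v$ and, recursively, every evaluation of a circuit $M$ or $U$ that supplies an argument to one already included. This circuit has at most $q=n^2s$ sign gates. The \emph{level} of a sign gate is the largest number of sign gates on a path that ends in it. All levels are at most $D=2Ld$.

Let $b$ assign a bit $b_i$ to each sign gate $i$ of $C_{G,v}$. If we replace the value of each gate $i$ by the constant $b_i$, then the argument of gate $i$ becomes a continuous function $y_{i,b}(x)$, and the output becomes a continuous function $o_b(x)$. We write $f(x)$ for the value of $f$ at $v$. All labels below lie in $[-R,R]^k$.

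\emph{Step 1: a small shift of the thresholds is harmless.} We claim that for each $\eta>0$ there is a $\delta(\eta)\in(0,\eta)$ such that, for all $G$, $v$, $b$ and $x$,
\begin{equation}\label{eq:gap}
\left.\begin{aligned}
y_{i,b}(x)&\leq\delta(\eta)&&\text{whenever }b_i=0,\\
y_{i,b}(x)&\geq\eta&&\text{whenever }b_i=1
\end{aligned}\right\}
\quad\Longrightarrow\quad\|o_b(x)-f(x)\|\leq2\varepsilon.
\end{equation}
Otherwise there are counterexamples for a sequence of values $\delta\to0$. There are only finitely many triples $(G,v,b)$. After passing to a subsequence, the triple is fixed and the label vectors converge to some $x$. Then $y_{i,b}(x)\leq0$ whenever $b_i=0$, and $y_{i,b}(x)\geq\eta>0$ whenever $b_i=1$. By induction on the level, $b$ gives the true values of the sign gates on $x$. Hence $\|o_b(x)-f(x)\|\leq\varepsilon$. But continuity gives $\|o_b(x)-f(x)\|\geq2\varepsilon$, a contradiction.

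\emph{Step 2: the new network.} Put $\theta_0=1$, $\theta_{l+1}=\delta(\theta_l)$ and $J=(q+1)^D$. For $0\leq j<J$, we define two continuous piecewise linear functions with values in $[0,1]$.
\begin{itemize}[noitemsep,topsep=2pt]
\item The \emph{ramp} $\phi_j$ is $0$ up to $\theta_{3j+2}$, is $1$ from $\theta_{3j+1}$ on, and is linear in between.
\item The \emph{alarm} $\alpha_j$ is $1$ on $[\theta_{3j+2},\theta_{3j+1}]$, is $0$ outside $(\theta_{3j+3},\theta_{3j})$, and is linear on the two remaining intervals.
\end{itemize}
Each is a linear combination of at most four ReLU terms.

We run $J$ copies of $\NN$ in disjoint coordinates. In copy $j$, every sign gate is replaced by $\phi_j$, and $\alpha_j$ is evaluated on the same argument. Each copy has one more coordinate, a counter that starts at $0$. A message carries the counter of its sender plus the alarms in that evaluation of $M$. An update adds the received total, and the alarms in that evaluation of $U$, to the counter of the vertex. This keeps plain layers plain.

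Let $o_j$ be the output of copy $j$ at $v$, and let $\beta_j$ be its final counter. Then $\beta_j$ is the sum of the alarms at all sign gates of $C_{G,v}$, each with a positive integer multiplicity. With $\gamma_j=\relu(1-\beta_j)\in[0,1]$, the last update outputs
\begin{equation}\label{eq:mix}
\sum_{j=0}^{J-1}\Bigl(\gamma_j\prod_{l<j}(1-\gamma_l)\Bigr)o_j.
\end{equation}
The depth is $O(d)$, and the size is $O(Js)\leq(ns)^{O(Ld)}$.

\emph{Step 3: copies of positive weight are accurate.} If $\gamma_j>0$, then every alarm of copy $j$ in $C_{G,v}$ is less than $1$. So no argument lies in $[\theta_{3j+2},\theta_{3j+1}]$. The ramps therefore output bits, and these satisfy the premise of \eqref{eq:gap} with $\eta=\theta_{3j+1}$. Hence $\|o_j-f(x)\|\leq2\varepsilon$.

\emph{Step 4: some copy raises no alarm.} Fix $G$, $v$ and $x$. The \emph{window} of a block of consecutive indices $j,\dots,j'$ is the open interval $(\theta_{3j'+3},\theta_{3j})$. For $\ell=0,\dots,D$, we find a block of $(q+1)^{D-\ell}$ indices with the following property. At each sign gate of level at most $\ell$, all copies in the block have the same argument, and this argument lies outside the window of the block.

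For $\ell=0$ we take all indices. Suppose that the block for $\ell<D$ has been found. Outside its window, all its ramps agree. So its copies have the same values at the sign gates of level at most $\ell$, and hence the same arguments at those of level $\ell+1$. There are at most $q$ such arguments. We split the block into $q+1$ blocks of equal length. Their windows are disjoint and lie in the old window, so one of them contains none of these arguments. This is the block for $\ell+1$.

For $\ell=D$ we obtain an index $j$ with $\beta_j=0$, that is, $\gamma_j=1$. The nonnegative coefficients in \eqref{eq:mix} thus sum to $1-\prod_j(1-\gamma_j)=1$. By Step~3, the output is a convex combination of vectors within $2\varepsilon$ of $f(x)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

For $X\in\R^m$, let $p(X)\in\R^m$ be the vector of its power sums of degrees $1,\dots,m$. By Lemma~\ref{lem:newton}, $p(X)$ determines $X$ up to order. We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form.

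\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $G(X,Y)$ consist of two adjacent vertices $a$ and $b$ with label $0$, together with $m$ leaves at $a$ labeled by $X$ and $m$ leaves at $b$ labeled by $Y$. At both $a$ and $b$, the value of $f_2$ is $\langle p(X),p(Y)\rangle$. In $G(X,X)$, the vertices $a$ and $b$ have the same features by symmetry. Let $\tau(X)\in\R^{Lw}$ list these features after layers $1,\dots,L$.

Let $\Omega$ be the open set of strictly increasing tuples in $(0,1)^m$. The map $\tau$ is continuous on some nonempty open subset of $\Omega$. To find one, go through the evaluations of sign gates in the order of computation. The argument of the current gate is continuous on the current set. If it is positive somewhere, restrict to the open set on which it is positive. In either case, the gate is now constant.

Choose an $(m-1)$-sphere in the resulting set, and suppose that $Lw<m$. By the Borsuk--Ulam theorem, it has antipodal points $X,X'$ with $\tau(X)=\tau(X')$. By induction on the layers, the half of $G(X,X')$ that contains $a$ has the same features as in $G(X,X)$, and the half that contains $b$ has the same features as in $G(X',X')$. If $\NN$ has error at most $\varepsilon$, then $\langle p(X),p(X')\rangle$ is thus within $2\varepsilon$ of both $\langle p(X),p(X)\rangle$ and $\langle p(X'),p(X')\rangle$. Hence
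\[
\|p(X)-p(X')\|_2^2\leq4\varepsilon.
\]
For $\varepsilon=0$, this contradicts the injectivity of $p$ on $\Omega$. Without sign gates, the sphere can be fixed independently of $\NN$. The left side then has a positive minimum over all antipodal pairs, and we take $\varepsilon_m$ to be a fifth of this minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{The graph.} Take adjacent vertices $a$ and $b$. Give $a$ further neighbors $a_1,\dots,a_m$, and give $b$ further neighbors $b_1,\dots,b_m$. Attach $m$ leaves to each $a_i$ and each $b_j$. All vertices other than the leaves have label $0$.

The Jacobian determinant of $p$ at $(1,\dots,m)$ is a nonzero multiple of a nonzero Vandermonde determinant. Put $p^\circ=p(1,\dots,m)$. By the inverse function theorem, there is a smooth map $\psi$, defined near $0\in\R^m$, with $p(\psi(Z))=p^\circ+Z$. We label the leaves at $a_i$ by $\psi(X_i)$ and those at $b_j$ by $\psi(Y_j)$, where $X_i,Y_j\in\R^m$ are near $0$. Only the $a_i$ and the $b_j$ have neighbors with nonzero labels, so
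\[
f_3(G,a)=\sum_{i,j=1}^m\langle p^\circ+X_i,\,p^\circ+Y_j\rangle^m.
\]

\emph{A rank measure.} Given a smooth function of $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_m)$, we take its formal Taylor series at $0$ and substitute
\[
X_i=\omega^iz,\qquad Y_j=\omega^jz'.
\]
Here $\omega\in\mathbb{C}$ is a primitive $m$th root of unity, and $z,z'$ are tuples of $m$ variables each. The part of bidegree $(m,m)$ lies in $H\otimes H'$, where $H$ and $H'$ are the spaces of complex forms of degree $m$ in $z$ and in $z'$. We regard it as a matrix indexed by monomials. For $f_3(G,a)$, this part is $m^2\langle z,z'\rangle^m$. Its matrix is diagonal with nonzero diagonal entries, so its rank is $\binom{2m-1}{m}$. We show that the rank is at most $4Lw$ for the output of $\NN$.

\emph{Symmetry.} Let $\alpha_t,\beta_t\in\R^w$ be the features of $a$ and $b$ after $t$ layers, so that $\alpha_0=\beta_0=0$. We can run the half of the graph that contains $a$ with arbitrary vectors in place of the features of $b$. This defines smooth maps $\Phi_t$ with
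\[
\alpha_t=\Phi_t(X,\beta_1,\dots,\beta_{t-1}),\qquad\beta_t=\Phi_t(Y,\alpha_1,\dots,\alpha_{t-1}).
\]
By tail-symmetry, $\Phi_t$ is invariant under permutations of $X_1,\dots,X_m$, whatever its other arguments are. We expand $\Phi_t$ at the point that its arguments take for $X=Y=0$, and substitute $X_i=\omega^iz$. Replacing $z$ by $\omega z$ permutes the $X_i$ cyclically. So every monomial of this series has a degree in $z$ that is divisible by $m$.

By induction on $t$, the series of each coordinate $\xi$ of $\alpha_t$ or $\beta_t$ only has parts of bidegree $(im,jm)$. We denote them by $\xi^{ij}$. Let $W\subseteq H$ be the span of the $\xi^{10}$ and $W'\subseteq H'$ the span of the $\xi^{01}$, where $\xi$ ranges over the $2Lw$ coordinates of $\alpha_1,\beta_1,\dots,\alpha_L,\beta_L$.

\emph{The rank bound.} We show by induction on $t$ that
\[
\xi^{11}\in W\otimes H'+H\otimes W'.
\]
A monomial in the expansion of $\alpha_t$ is a monomial $z^\mu$ times a product of factors $\zeta-\zeta^{00}$, where each $\zeta$ is a coordinate of an earlier $\beta_s$. It can contribute to bidegree $(m,m)$ in only three ways.
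\begin{itemize}[noitemsep,topsep=2pt]
\item $\mu=0$ and there is one factor. The contribution is $\zeta^{11}$, to which the induction hypothesis applies.
\item $\mu=0$ and there are two factors. The contribution is $\zeta_1^{10}\zeta_2^{01}+\zeta_2^{10}\zeta_1^{01}\in W\otimes W'$.
\item $|\mu|=m$ and there is one factor. The contribution is $z^\mu\zeta^{01}\in H\otimes W'$.
\end{itemize}
The argument for $\beta_t$ is symmetric. Every element of $W\otimes H'+H\otimes W'$ has rank at most $\dim W+\dim W'\leq4Lw$. This proves the first claim.

\emph{Limits.} Suppose that $f_3$ is a limit of wide C-GNNs over $\emptyset$. Fix $m$ so large that $4Lw<\binom{2m-1}{m}$ for all the approximating networks of order $2(m^2+m+1)$. On the above underlying graph, their outputs are polynomials in the labels, of a degree bounded independently of $\varepsilon$. Uniform convergence on a cube therefore implies convergence of the coefficients, and hence of the matrices defined above. A limit of matrices of rank less than $\binom{2m-1}{m}$ has rank less than $\binom{2m-1}{m}$, a contradiction.
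\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $F$ be the field generated by the constants of $\NN$, and let $Z\subseteq\R$ be an infinite set that is algebraically independent over $F$. Consider the path on the vertices $-2L,\dots,2L$ with increasing labels from $Z$.

The layers are plain, so each evaluation of $M$ can be attributed to its sender. The \emph{pattern} of a vertex is the list of the values of all sign gates in its messages and updates. For $|i|\leq L$, the pattern of $i$ is a function of $(x_{i-L},\dots,x_{i+L})$. This function does not depend on $i$ and takes finitely many values. By Ramsey's theorem, the labels can be chosen so that all vertices $i$ with $|i|\leq L$ have the same pattern.

Replace each sign gate of $\NN$ by its value in this pattern, and call the resulting network $\NN'$. By induction on $t$, the networks $\NN$ and $\NN'$ agree on the chosen input after $t$ layers at all vertices $i$ with $|i|\leq L-t$. The output of $\NN'$ at vertex $0$ is a polynomial over $F$ in the labels, and it is invariant under the reflection of the path. If $\NN$ computed $f_1$, this polynomial would agree with $x_1$ at an algebraically independent point. It would then be the polynomial $x_1$, which is not invariant under the reflection.
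\end{proof}

\end{document}
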